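\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Span}{span}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Attention Solves Single-Location Regression:\\ A Short Proof by Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
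\maketitle

\begin{abstract}
In single-location regression, the response depends on one token at a hidden, random position of the input sequence. Marion, Berthier, Biau, and Boyer proved that a simplified attention layer, trained by projected gradient descent, recovers the two hidden directions of this task from almost every initialization on an invariant manifold. Their proof relies on closed-form Gaussian integrals, a descent estimate, and the center-stable manifold theorem. We give a short, self-contained proof that needs none of these. Written in two angles, the algorithm is an order-preserving map of a square. Its orbits converge because their coordinates are eventually monotone or forced to zero, and almost all of them avoid the saddle because two ordered orbits heading there cannot get closer vertically. The argument also gives an explicit step size and applies to other activations.
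\end{abstract}

\section{Introduction}

Attention layers \citep{vaswani2017} can select a relevant token wherever it occurs in a sequence. To study how this ability is learned, \citet{marion2025} introduced \textit{single-location regression}, where one hidden direction marks the relevant token and a second one determines the response. The model has since been used to compare softmax with other activations \citep{duranthon2025}, to study the specialization of heads \citep{sagitova2026}, and to analyze axial attention \citep{pantea2026}.

The main result of \citet[Theorem~5]{marion2025} says that projected gradient descent finds both directions from a generic point of an invariant manifold. Its proof follows a standard route in non-convex optimization \citep{lee2016}. One establishes a descent inequality, lists and classifies the stationary points, and deduces convergence from the connectedness of the limit set. The saddle is then excluded by the center-stable manifold theorem \citep{shub1987}, after checking that the update is injective and has a non-degenerate Jacobian. We know of no other proof, and the recent extension by \citet{pantea2026} keeps the same scheme.

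\paragraph{Contributions.}
We prove the same theorem, under the same hypotheses, using only elementary calculus and Fubini's theorem. The key observation is that the key and value vectors \textit{cooperate}: improving the alignment of one can only improve the alignment of the other at the next step. This lets us borrow the point of view of monotone dynamical systems \citep{hirsch1985,smith1998}, although we invoke no theorem from that field. Convergence becomes a discussion of signs, and the stable manifold theory is replaced by the single inequality~\eqref{eq:key}. No lemma of \citet{marion2025} is assumed. Appendix~\ref{app:related} details which ideas come from earlier work.

\paragraph{Organization.}
Section~\ref{sec:task} recalls the task and the predictor. Section~\ref{sec:optim} states the theorem and explains why it holds, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendices~\ref{app:outline} and~\ref{app:proofs}.

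\section{The regression task and the attention-based predictor}
\label{sec:task}

The setting is that of \citet{marion2025}.

\paragraph{Statistical setting.}
Fix $L\geq1$, $\gamma>0$, and two vectors $k^\star,v^\star$ on the unit sphere $\Sph$ of $\R^d$. Let $J_0$ be a random index in $\{1,\dots,L\}$, with any distribution. Given $J_0$, the tokens $X_1,\dots,X_L$ are independent, with
\[
X_{J_0}\sim\cN\big(\sqrt{d/2}\,k^\star,\gamma^2I_d\big),\qquad X_\ell\sim\cN(0,I_d)\quad(\ell\neq J_0).
\]
The response is $Y=X_{J_0}^\top v^\star+\xi$, where $\xi$ is centered, has variance $\varepsilon^2<\infty$, and is independent of $(J_0,X_1,\dots,X_L)$. We keep the standing assumption of the original paper.

\begin{assumption}\label{ass:orth}
The hidden directions satisfy $k^{\star\top}v^\star=0$.
\end{assumption}

\paragraph{Predictor and risk.}
Fix an inverse temperature $\lambda>0$ and set $\sigma(u)=\erf(\lambda u)$, where $\erf(u)=\frac{2}{\sqrt\pi}\int_0^ue^{-s^2}ds$. The predictor weights the tokens with a key vector $k\in\R^d$ and reads them with a value vector $v\in\R^d$. Its risk is
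\[
\cR(k,v)=\E\Big[\Big(Y-\sum_{\ell=1}^L\sigma(X_\ell^\top k)\,X_\ell^\top v\Big)^2\Big].
\]

\section{Gradient descent recovers the hidden directions}
\label{sec:optim}

Training takes a gradient step tangent to each sphere and then normalizes.

\begin{definition}[PGD]
Projected gradient descent with step size $\alpha>0$, started at $(k_0,v_0)\in(\Sph)^2$, is the recursion
\[
k_{t+1}=\Pi\big(k_t-\alpha(I_d-k_tk_t^\top)\nabla_k\cR(k_t,v_t)\big),\qquad
v_{t+1}=\Pi\big(v_t-\alpha(I_d-v_tv_t^\top)\nabla_v\cR(k_t,v_t)\big),
\]
where $\Pi(u)=u/\|u\|$ and $\|\cdot\|$ is the Euclidean norm.
\end{definition}

The initialization is taken in
\[
\cM=\big\{(k,v)\in(\Sph)^2:\ k^\top v^\star=v^\top k^\star=k^\top v=0\big\}.
\]
For $d=2$ this set consists of four stationary points and there is no notion of a generic initialization, so we take $d\geq3$. The \textit{angles} of a pair $(k,v)$ are
\[
z=(x,y)=\big(\arcsin(k^\top k^\star),\,\arcsin(v^\top v^\star)\big)\in Q:=[-\pi/2,\pi/2]^2 .
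\]
The first assertion below is Theorem~5 of \citet{marion2025}. The second one describes its exceptional set.

\begin{theorem}\label{thm:main}
For every constant inverse temperature $\lambda>0$, there is $\overline\alpha>0$ such that, for every $\alpha\in(0,\overline\alpha]$ and Lebesgue-almost every $(k_0,v_0)\in\cM$, the PGD iterates converge to $(k^\star,v^\star)$ or to $(-k^\star,-v^\star)$.

More precisely, for each such $\alpha$, the only exceptions are the two points $\pm(k^\star,-v^\star)$ and the pairs whose angles belong to a Borel set $W\subset(-\pi/2,\pi/2)^2$ that has at most one point on each vertical line.
\end{theorem}

\paragraph{Why the theorem holds.}
On $\cM$, a step of PGD reads
\[
x\leftarrow x+\arctan\big(\alpha\,a(x,y)\cos x\big),\qquad y\leftarrow y+\arctan\big(\alpha\,b(x)\cos y\big),
\]
where $a$ increases with $y$, and $b$ is increasing and odd. For small $\alpha$, this map preserves the coordinatewise order, and every orbit ends up in one quadrant. From then on $y_t$ is monotone, which quickly leads to three possible limits: the two targets and the saddle $(0,0)$. An orbit that tends to the saddle must stay in the region $xy\leq0$. But among ordered points of this region, the larger one has the larger vertical increment. Two orbits that start one above the other therefore cannot both tend to the saddle.

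\paragraph{Step size.}
The only requirement is the usual one, $\alpha\Lambda<1$, where $\Lambda$ is a smoothness constant of the risk as a function of the angles. Appendix~\ref{app:step} shows that one may take
\begin{equation}\label{eq:step}
\overline\alpha=\frac{1}{4\gamma^2(1+\lambda\sqrt d)^2}.
\end{equation}
For the experiment initialized on $\cM$ in \citet{marion2025}, where $d=400$, $\lambda=0.1$, and $\gamma^2=1/2$, this gives $\overline\alpha=1/18$ and covers the step size $0.004$ used there.

\paragraph{Other activations.}
The proof of Theorem~\ref{thm:main} uses only the following properties of $\sigma$:
\begin{equation}\label{eq:sigma}
\sigma\text{ is odd and of class }C^2,\qquad|\sigma|<1,\qquad\sigma'>0,\qquad\sigma'\text{ and }\sigma''\text{ are bounded}.
\end{equation}
The theorem thus holds for every such activation, for instance $\tanh(\lambda\,\cdot)$. This partly addresses a question raised by \citet[Appendix~D]{marion2025}.

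\section{Conclusion}
\label{sec:conclusion}

On the invariant manifold, recovery in single-location regression follows from the cooperation between key and value, and requires neither special identities for $\erf$ nor a local study of the saddle. Like the original result, ours concerns the population risk and initializations on $\cM$, and gives no rate. It would be interesting to know whether a comparison argument can handle initializations close to~$\cM$.

\newpage
\appendix
\begin{center}
\LARGE\bf Appendix
\end{center}

\paragraph{Organization of the Appendix.}
Appendix~\ref{app:outline} derives Theorem~\ref{thm:main} from four statements, which are proved in Appendix~\ref{app:proofs}. The remaining sections are not needed for the theorem. Appendix~\ref{app:step} justifies the step size~\eqref{eq:step}, and Appendix~\ref{app:related} discusses earlier arguments.

\paragraph{Notation.}
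For $z=(x,y)$ and $z'=(x',y')$, we write $z\leq z'$ when $x\leq x'$ and $y\leq y'$. With $G\sim\cN(0,1)$ and $Z_x=\sqrt{d/2}\,\sin x+\gamma G$, let
\[
f(x,y)=\gamma^2\,\E\big[\sigma(Z_x)^2-2\sigma(Z_x)\sin y\big].
\]
By~\eqref{eq:sigma}, both $\cR$ and $f$ are $C^2$ and can be differentiated under the expectation. In particular, $-\nabla f=\big(a(x,y)\cos x,\ b(x)\cos y\big)$, where
\[
a(x,y)=\gamma^2\sqrt{2d}\;\E\big[(\sin y-\sigma(Z_x))\,\sigma'(Z_x)\big],\qquad b(x)=2\gamma^2\,\E[\sigma(Z_x)].
\]
We never evaluate these expectations. We only use three facts on $Q$:
\begin{itemize}
\item[(F1)] $a(-z)=-a(z)$ and $b(-x)=-b(x)$, because $\sigma$ is odd and $G$ is symmetric;
\item[(F2)] $a$ is strictly increasing in $y$ and $b$ is strictly increasing, because $\sigma'>0$;
\item[(F3)] $a(x,\pi/2)>0$ for all $x$, because $\sigma<1$ and $\sigma'>0$.
\end{itemize}
By (F1) and (F2), $b(x)$ has the sign of $x$ and $a(0,y)$ has the sign of $y$.

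\section{Steps of the proof of Theorem~\ref{thm:main}}
\label{app:outline}

Let $\Lambda>0$ be a Lipschitz constant of $\nabla f$ on $Q$. Choose any $\overline\alpha\in(0,1/\Lambda)$ and let $0<\alpha\leq\overline\alpha$.

\paragraph{Step 1: Reduction to an order-preserving map.}
Define $g=(g_1,g_2)$ on $Q$ by
\[
g(x,y)=\Big(x+\arctan\big(\alpha\,a(x,y)\cos x\big),\ \ y+\arctan\big(\alpha\,b(x)\cos y\big)\Big).
\]
This map is continuous, and it is odd by (F1).

\begin{lemma}\label{lem:reduction}
If $(k,v)\in\cM$ has angles $z$, then the next PGD iterate $(k^+,v^+)$ is in $\cM$, with $k^{+\top}k^\star=\sin g_1(z)$ and $v^{+\top}v^\star=\sin g_2(z)$.
\end{lemma}

\begin{lemma}\label{lem:order}
The map $g$ has the following properties.
\begin{enumerate}
\item[$(i)$] If $z\leq z'$, then $g(z)\leq g(z')$.
\item[$(ii)$] A coordinate equal to $\pm\pi/2$ is left unchanged by $g$, and a coordinate in $(-\pi/2,\pi/2)$ remains in this interval. In particular, $g(Q)\subset Q$.
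\item[$(iii)$] If $z\neq0$, then $g(z)^\top z>0$.
\end{enumerate}
\end{lemma}

Hence, for $(k_0,v_0)\in\cM$, the angles $z_t=(x_t,y_t)$ of $(k_t,v_t)$ satisfy $z_{t+1}=g(z_t)$.

\paragraph{Step 2: Convergence of the orbits.}
Following the sign of $x_t$ identifies the possible limits.

\begin{proposition}\label{prop:limits}
If $z_0\neq\pm(\pi/2,-\pi/2)$, then $z_t$ converges to $(\pi/2,\pi/2)$, to $(-\pi/2,-\pi/2)$, or to~$0$.
\end{proposition}

Since $k_t$ and $v_t$ are unit vectors, the first two cases mean that $(k_t,v_t)\to\pm(k^\star,v^\star)$.

\paragraph{Step 3: Avoidance of the saddle.}
Let $W=\{z_0\in Q:z_t\to0\}$. This set is Borel because $g$ is continuous, and it lies in the open square by Lemma~\ref{lem:order}$(ii)$.

\begin{proposition}\label{prop:saddle}
The set $W$ has at most one point on each vertical line.
\end{proposition}

Propositions~\ref{prop:limits} and~\ref{prop:saddle} give the second assertion of Theorem~\ref{thm:main}. For the first one, we check that the exceptions are negligible in each smooth piece of $\cM$. The pairs with $k=\pm k^\star$ or $v=\pm v^\star$ form four spheres of dimension $d-2\geq1$, which contain only two exceptional points. The rest of $\cM$ (empty if $d=3$) is parameterized diffeomorphically by
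\[
(x,y,p,q)\mapsto\big(k^\star\sin x+p\cos x,\ v^\star\sin y+q\cos y\big),
\]
where $(x,y)$ is in the open square and $(p,q)$ is an orthonormal pair in $\{k^\star,v^\star\}^\perp$. In these coordinates the exceptional set is $\{(x,y)\in W\}$. It contains at most one $y$ for each $(x,p,q)$, so it is null by Fubini's theorem. This proves Theorem~\ref{thm:main}.\qed

\section{Proofs of the intermediate results}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:reduction}}

By Assumption~\ref{ass:orth}, a pair of unit vectors $(k,v)$ is in $\cM$ exactly when the spaces $K=\Span(k,k^\star)$ and $V=\Span(v,v^\star)$ are orthogonal. Write $\cR=\varepsilon^2+\E[D^2]$, where
\[
D(k,v)=X_{J_0}^\top(v^\star-w_{J_0}v)-\sum_{\ell\neq J_0}w_\ell\,X_\ell^\top v,\qquad w_\ell=\sigma(X_\ell^\top k).
\]

\paragraph{The risk on $\cM$.}
Given $J_0$, the projections of the tokens on $V$ are centered, mutually independent, and independent of the weights $(w_\ell)$, because $V\perp K$. The second moment of $D$ given $J_0$ and the weights is therefore $\gamma^2\|v^\star-w_{J_0}v\|^2+\sum_{\ell\neq J_0}w_\ell^2$. Given $J_0$, the weight $w_{J_0}$ has the law of $\sigma(Z_x)$ and the others have the law of $\sigma(G)$. Thus, on $\cM$,
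\begin{equation}\label{eq:risk}
\cR(k,v)=f(x,y)+\text{constant}.
\end{equation}

\paragraph{The gradients lie in $K$ and $V$.}
Let $U$ be a symmetric orthogonal matrix that acts as $I_d$ on $K$ and as $-I_d$ on $V$. Applying $U$ to all tokens preserves their law given $J_0$, and turns $D(k',v')$ into $-D(Uk',-Uv')$. Hence $\cR(k',v')=\cR(Uk',-Uv')$ for all $k',v'\in\R^d$. Differentiating at $(k,v)=(Uk,-Uv)$ gives
\[
U\nabla_k\cR(k,v)=\nabla_k\cR(k,v),\qquad U\nabla_v\cR(k,v)=-\nabla_v\cR(k,v).
\]
On $(K+V)^\perp$ we are free to take $U=-I_d$ or $U=I_d$. The first choice gives $\nabla_k\cR\in K$ and the second gives $\nabla_v\cR\in V$. So $k^+\in K$ and $v^+\in V$, and $(k^+,v^+)\in\cM$.

\paragraph{The update is a rotation.}
If $k=\pm k^\star$, then $K$ is a line and $k^+=k$, in agreement with $g_1(z)=x$. Otherwise $k=c(x)$, where $c(s)=k^\star\sin s+p\cos s$ and $(k^\star,p)$ is an orthonormal basis of $K$. The projected gradient $(I_d-kk^\top)\nabla_k\cR$ lies in $K\cap k^\perp=\R\,c'(x)$. Since $(c(s),v)\in\cM$ for all $s$, it equals $\partial_xf(z)\,c'(x)$ by~\eqref{eq:risk}. With $u=\alpha\,a(z)\cos x$, we obtain
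\[
k^+=\frac{c(x)+u\,c'(x)}{\sqrt{1+u^2}}=c(x+\arctan u)=c(g_1(z)).
\]
The same computation in $V$ gives the formula for $v^+$.\qed

\subsection{Proof of Lemma~\ref{lem:order}}

The displacement $g(z)-z$ is the coordinatewise arctangent of $-\alpha\nabla f(z)$, so it is Lipschitz with constant $\alpha\Lambda<1$. Thus $g_1$ is strictly increasing in $x$, and $g_2$ is strictly increasing in $y$. This gives $(ii)$, since $\cos(\pm\pi/2)=0$. By (F2), $g_1$ is also nondecreasing in $y$ and $g_2$ is nondecreasing in $x$, which gives $(i)$. Finally, $g(0)=0$ implies $\|g(z)-z\|<\|z\|$ for $z\neq0$, which gives $(iii)$.\qed

\subsection{Proof of Proposition~\ref{prop:limits}}

Since $g$ preserves the order and fixes $0$, an orbit that enters the quadrant $\{z\geq0\}$ or the quadrant $\{z\leq0\}$ stays in it. Any other orbit remains in $\{xy<0\}$, and cannot jump between the two opposite quadrants of this set by Lemma~\ref{lem:order}$(iii)$. In all cases $x_t$, and hence $b(x_t)$, is eventually nonnegative or eventually nonpositive. So $y_t$ is eventually monotone. It has a limit $y_\infty$, and $b(x_t)\cos y_t\to0$ because its increments tend to zero.

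If $|y_\infty|<\pi/2$, then $b(x_t)\to0$, so $x_t\to0$. The limit $(0,y_\infty)$ is fixed by $g$. Hence $a(0,y_\infty)=0$, that is, $y_\infty=0$.

Otherwise, since $g$ is odd, we may assume that $y_\infty=\pi/2$. If $x_0=-\pi/2$, then $x_t\equiv-\pi/2$ and $y_t$ is nonincreasing, so $z_0$ is the excluded point $(-\pi/2,\pi/2)$. Therefore $x_t>-\pi/2$ for all $t$, by Lemma~\ref{lem:order}$(ii)$. By (F3) and compactness, $a(z_t)$ is bounded below by a positive constant for large $t$. So $x_t$ is eventually nondecreasing, and $\cos x_t\to0$ because its increments tend to zero. It follows that $x_t\to\pi/2$.\qed

\subsection{Proof of Proposition~\ref{prop:saddle}}

First, $xy\leq0$ on $W$. Indeed, if $x_0,y_0>0$, then the orbit stays in $\{z\geq0\}$, where $y_t$ is nondecreasing, so it does not tend to $0$. The case $x_0,y_0<0$ is symmetric.

Now let $z\leq z'$ be two points of $W$. We claim that
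\begin{equation}\label{eq:key}
b(x)\cos y\ \leq\ b(x)\cos y'\ \leq\ b(x')\cos y'.
\end{equation}
The second inequality holds because $b$ is increasing. The first one is trivial if $x=0$. If $x<0$, it holds because $b(x)<0$ and $0\leq y\leq y'$. If $x>0$, then $x'>0$, and it holds because $b(x)>0$ and $y\leq y'\leq0$.

By~\eqref{eq:key}, $g_2(z')-g_2(z)\geq y'-y$. The points $g(z)\leq g(z')$ are again in $W$, so by induction the orbits of $z$ and $z'$ satisfy
\[
y'_t-y_t\ \geq\ y'-y\ \geq\ 0\qquad\text{for all }t.
\]
The left-hand side tends to $0$, so $y=y'$. Two points of $W$ on the same vertical line are ordered, and hence equal.\qed

\section{An explicit step size}
\label{app:step}

Let $r=\lambda\sqrt d$ and $w(x)=\erf(\lambda Z_x)$. Since $|\erf'|\leq2/\sqrt\pi<\sqrt2$ and $|\erf''|\leq4/\sqrt{2\pi e}<1$, we have $|w|\leq1$, $|w'|\leq r$, and $|w''|\leq r^2/2+r$. From $f=\gamma^2\,\E[w^2-2w\sin y]$ we get
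\[
|\partial_{xx}f|=2\gamma^2\big|\E[(w')^2+(w-\sin y)w'']\big|\leq4\gamma^2(r^2+r),\qquad|\partial_{xy}f|\leq2\gamma^2r,\qquad|\partial_{yy}f|\leq2\gamma^2 .
\]
The operator norm of a symmetric matrix is at most its largest absolute row sum. We may thus take $\Lambda=\gamma^2\max(4r^2+6r,\,2r+2)<4\gamma^2(1+r)^2$, and the value~\eqref{eq:step} satisfies $\overline\alpha\Lambda<1$.

\section{Further discussion of related arguments}
\label{app:related}

The model, the theorem, the invariance of $\cM$, and the reduction to two scalar variables are due to \citet{marion2025}. Our Lemma~\ref{lem:reduction} reproves their Lemmas~4, 6, and~7 in angular coordinates. The reflection $U$ is a geometric form of the sign change in their Lemma~14, and it spares us their five-parameter expression of the risk. A parity argument for invariance also appears in \citet{duranthon2025}. That the gradient of an invariant function is tangent to the fixed set of the symmetry is classical \citep{palais1979}.

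After the reduction, the two proofs differ. Proposition~\ref{prop:limits} takes the place of Propositions~8--11 of \citet{marion2025}, which contain the descent estimate, the computation and classification of the stationary points, and the argument on limit sets. The Gaussian identities of their Lemma~18 are no longer needed. Proposition~\ref{prop:saddle} takes the place of their Propositions~12 and~13, and of the center-stable manifold theorem on which the latter rests.

The general principles behind our Steps~2 and~3 are also classical. \citet{hirsch1985} proved eventual monotonicity for planar cooperative flows, and almost-everywhere convergence of bounded orbits for irreducible cooperative flows. The idea of showing that an exceptional set is small along ordered lines and then applying Fubini's theorem comes from this theory. Eventual monotonicity for planar maps goes back to \citet{demottoni1981}; see also \citet{smith1998}. \citet{kulenovic2006} give conditions under which the stable set of a saddle of a monotone planar map is the graph of a monotone function. What we add is the observation that this training algorithm preserves an order, and that in angular coordinates the inequality~\eqref{eq:key} holds on the whole basin of the saddle, so that no linearization is required.

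\end{document}
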